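# Automatic Variable Selection for Longitudinal Linear Models with Proportionally Many Active Covariates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A longitudinal study can have more relevant covariates than subjects. Tian and Xue proved the oracle property of a smooth-threshold estimator for $n$ subjects and $p$ covariates when $p^3/n\to0$. We modify their estimator and prove the oracle property in regimes where the number $s$ of active covariates can be proportional to $n$. Cluster sizes are bounded. The errors are independent of the covariates, have four moments, and share an unknown covariance matrix up to known weights.

For well-conditioned fixed designs satisfying leverage and identifiability conditions, $p$ may be proportional to $n$. For Gaussian designs with groupwise separable covariance and a known or estimable precision matrix, $p$ may exceed the number $N$ of observations. There we allow either $s\log(ep/s)=o(n)$, or $s\asymp p\asymp n$ with $s/N$ and the number of active baseline covariates per subject bounded away from one.

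The nonzero coefficients need only exceed $\sqrt{2\log p}+\sqrt{2\log s}$ explicit standard errors by a fixed factor larger than one. With normal errors, no procedure can lower this constant for fixed designs without a sparsity constraint, for independent Gaussian covariates, or for Gaussian covariates with bounded precision row sums and $\log s\sim\log p$.

## KEYWORDS

Variable Selection; Longitudinal Data; Smooth-Threshold Estimating Equations; Oracle Property; Linear Sparsity

## 1. Introduction

Measurements on one subject are correlated, and an efficient regression analysis has to use that correlation. The generalized estimating equations (GEE) of Liang and Zeger [1] do so through a working covariance. The quadratic inference functions (QIF) of Qu *et al.* [2] expand its inverse in known basis matrices. Tian and Xue [4] combined QIF with the smooth-threshold equations of Ueki [3]. Their main theorem gives selection consistency and asymptotic normality when $p^3/n\to0$ and the nonzero coefficients are fixed.

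Other oracle results for such data also keep the active model small. Cho and Qu [5] treat penalized QIF with a slowly diverging dimension. Wang *et al.* [6] allow many more candidates in penalized GEE, but assume $s^3/n\to0$. Zhou and Zhang [7] recently obtained oracle efficiency with a learned covariance, again under $s^3/n\to0$ and with signals of larger order than $\sqrt{\log p/n}$. These papers allow nonlinear links, and [7] allows covariate-dependent covariances. We consider neither extension.

More is known about selection with independent errors. Butucea *et al.* [8] identified the boundary $\sqrt{2\log(p-s)}+\sqrt{2\log s}$ in the Gaussian sequence model. Ndaoud [9] attained this constant in regression when the restricted isometry constant and $s/p$ tend to zero; see also Gao and Zhang [10]. For linear sparsity, Saligrama and Zhao [11] and Ndaoud and Tsybakov [12] obtain the right order of the signal in polynomial time. The effective sample size $N-s$ occurs in a necessary condition of Fletcher *et al.* [13]. Papailiopoulos [14] reaches a sharp threshold in square Gaussian systems whose coefficients are known to be $\pm1$.

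We know of no earlier oracle theorem for longitudinal data with $s$ proportional to $n$. Under the conditions of Section 2.4, which include a common error covariance, we obtain three improvements.

1) For fixed designs, $p^3/n\to0$ is replaced by conditions that permit $p\asymp n$. For groupwise separable Gaussian designs with $p\asymp n$, the active set can be any fraction below one of $N$, even when $p>N$, provided its baseline covariates are a fraction below one of $n$.

2) Signals of order $\sqrt{\log p/n}$ suffice. The constant is optimal in the three cases listed in the abstract. For Gaussian designs it is determined by a matrix equation that distinguishes baseline from time-varying covariates.

3) The estimator is asymptotically as efficient as generalized least squares (GLS) with both the support and the covariance known.

The procedure runs in polynomial time, except in part of the range $s\asymp p\asymp n$, where its starting set comes from an exhaustive search.

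Several ingredients are borrowed. The covariance estimator is Rao's MINQUE [15]. Debiasing with a degrees-of-freedom correction is due to Javanmard and Montanari [16] and Bellec and Zhang [17]. Contraction of a selection loss follows [9,10]. Equations of the type (2.8) are familiar in random matrix theory (Wagner *et al.* [18]). The step that permits linear sparsity is to require near-isometry only for the few misclassified columns, after the correctly selected ones have been projected out.

Section 2 defines the procedure and states the theorems. Section 3 covers computation, Section 4 gives an example, and Section 5 discusses limitations. Proofs are in the **Appendix**.

## 2. Automatic Variable Selection Procedure

### 2.1. Model and Notation

Subject $i$ has $m_i\le m$ observations, where $m$ is fixed, and $N=\sum_i m_i$. The model is

$$Y_i=X_i\beta_0+\varepsilon_i,\qquad \operatorname{Cov}(\varepsilon_i)=W_i\Sigma W_i^{\mathrm T},\qquad i=1,\dots,n. \tag{2.1}$$

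Here $\Sigma$ is a fixed, unknown, positive definite $m\times m$ matrix. The known $m_i\times m$ matrix $W_i$ records the visits made and any known variance weights. Its $m_i$ singular values lie in $[c,C]$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences.

Let $S$ be the support of $\beta_0$ and $s=|S|\ge1$. Both may vary with $n$, and $p\to\infty$. Put

$$L=\log p,\qquad \ell=\log(ep/s),\qquad a=\sqrt{L/n},\qquad \rho_n=\sqrt{2L}+\sqrt{2\log s}.$$

Stack the subjects into $Y$, $X$ and $\varepsilon$. Write $x_j$ and $x_{ij}$ for the $j$th columns of $X$ and $X_i$. For a symmetric $m\times m$ matrix $V$, let $\bar V=\operatorname{diag}(W_iVW_i^{\mathrm T})$.

For $T\subset[p]=\{1,\dots,p\}$, let $Q_T$ project onto the orthogonal complement of the columns of $X_T$. For positive definite $V$, let

$$H_T(V)=X_T^{\mathrm T}\bar V^{-1}X_T,\qquad R_T(V)=\bar V^{-1}-\bar V^{-1}X_TH_T(V)^{-1}X_T^{\mathrm T}\bar V^{-1}.$$

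Let $\hat\beta(T,V)$ be the corresponding GLS estimator, with zeros outside $T$. We abbreviate $H_S=H_S(\Sigma)$ and $H=H_{[p]}(\Sigma)$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Euclidean or operator norm, the Frobenius norm and the largest absolute row sum.

### 2.2. Quadratic Inference Functions with a Pooled Weight

The QIF moments have the form $g(\beta)=\Xi^{\mathrm T}(Y-X\beta)$, where $\Xi$ has one block of $p$ columns for each basis matrix. Their empirical covariance has rank at most $n$, so it is singular when there are more than $n$ moments. We use the model-based weight $\Omega=\Xi^{\mathrm T}\bar V\Xi$ instead; compare Westgate and Braun [19].

If the basis spans all symmetric matrices for each pattern of visits, then $\bar V^{-1}X$ lies in the column space of $\Xi$. The QIF score then reduces to the GEE score

$$U_n(\beta;V)=\dot g^{\mathrm T}\Omega^{-}g(\beta)=X^{\mathrm T}\bar V^{-1}(X\beta-Y). \tag{2.2}$$

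The sample covariance of the residuals is inconsistent when $|T|\asymp n$. We therefore use

$$\hat\Sigma_T=\arg\min_{V=V^{\mathrm T}}\big\|Q_T(YY^{\mathrm T}-\bar V)Q_T\big\|_F. \tag{2.3}$$

If the minimizer is not unique or not positive definite, we set $\hat\Sigma_T=I$.

### 2.3. Smooth-Threshold Estimating Equations

Fix $\eta,\gamma>0$ and put $\lambda=(1+\eta)\sqrt{2L}$. Given pilot estimates $b_j$ with standard errors $\hat\sigma_j$, define

$$\hat\delta_j=\min\{1,(\lambda\hat\sigma_j/|b_j|)^{1+\gamma}\},\qquad \hat\Delta=\operatorname{diag}(\hat\delta_j),\qquad \hat S=\{j:\hat\delta_j<1\}.$$

Our estimator $\hat\beta$ solves

$$(I-\hat\Delta)U_n(\beta;\hat\Sigma_{\hat S})+\hat\Delta\beta=0. \tag{2.4}$$

The *direct pilot*, for $p<N$, is $b=\hat\beta([p],\hat\Sigma_{[p]})$ with $\hat\sigma_j^2=[H_{[p]}(\hat\Sigma_{[p]})^{-1}]_{jj}$.

The *iterated pilot*, for $W_i=I_m$, uses a starting set $T_0$ and an estimate $\hat\Theta$ of the inverse correlation matrix of the covariates. Let $\hat\Gamma_j=n^{-1}\sum_ix_{ij}x_{ij}^{\mathrm T}$ and $\hat t_j(T,V)=\operatorname{tr}\{R_T(V)(I_n\otimes\hat\Gamma_j)\}$. Define

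$$b_j(T,V)=\hat\beta_j(T,V)+\frac{[\hat\Theta X^{\mathrm T}R_T(V)Y]_j}{\hat t_j(T,V)},\qquad \hat\sigma_j^2(T,V)=\frac{\hat\Theta_{jj}}{\hat t_j(T,V)}. \tag{2.5}$$

Form $T_1$ by adding to $T_0$ the $\lceil|T_0|/\sqrt L\rceil$ outside indices with the largest $|b_j(T_0,I)|$, or all outside indices if there are fewer. Put $\tilde\Sigma=\hat\Sigma_{T_1}$ and iterate

$$T_{k+1}=\{j:|b_j(T_k,\tilde\Sigma)|>\lambda\hat\sigma_j(T_k,\tilde\Sigma)\},\qquad k=1,\dots,\lceil\log_2n\rceil. \tag{2.6}$$

The pilot is (2.5) evaluated at $\tilde\Sigma$ and the last set.

### 2.4. Asymptotic Properties

We always assume the following.

(C1). The $\varepsilon_i$ are independent of each other and of $X$, have mean zero, and satisfy $E\|\varepsilon_i\|^4\le C$.

In the **fixed-design setting** we use the direct pilot, put $\sigma_j^2=(H^{-1})_{jj}$, and assume:

(C2). $X$ is nonrandom and the eigenvalues of $X^{\mathrm T}X/n$ lie in $[c,C]$.

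(C3). For $T=[p]$ and every symmetric $V$,

$$\|Q_T\bar VQ_T\|_F^2\ge cn\|V\|_F^2. \tag{2.7}$$

(C4). $\max_{i,j}\|X_iH^{-1}e_j\|/\sigma_j=o(n^{-1/4}L^{-1/2})$, where $e_j$ is the $j$th coordinate vector.

Condition (C3) holds for every design in which at least $p+cn$ subjects have all $m$ visits (Lemma 1). Under (C2), rows of norm $O(\sqrt p)$, as assumed in [4], give (C4) whenever $p\log p=o(\sqrt n)$. This includes the range $p^3/n\to0$. Typical designs allow much more. A design drawn as in (C5) below satisfies (C2)–(C4) with probability tending to one if $p\le(1-c)N$ and it has at most $(1-c)n$ baseline covariates (Lemmas 2 and 3).

In the **Gaussian-design setting** we use the iterated pilot and assume:

(C5). $W_i=I_m$, and the $X_i$ are independent centered Gaussian matrices with $\operatorname{Cov}(x_{ij},x_{ik})=\Psi_{jk}\Gamma_j$. The correlation matrix $\Psi$ has eigenvalues in $[c,C]$, and $\Gamma_j=\Gamma_k$ whenever $\Psi_{jk}\ne0$. Each covariate is either *time-varying*, with the eigenvalues of $\Gamma_j$ in $[c,C]$, or *baseline*, with $\Gamma_j=\mathbf 1\mathbf 1^{\mathrm T}$ and $m\ge2$.

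(C6). $s\le(1-c)N$, and $S$ contains at most $(1-c)n$ baseline covariates. Moreover, either $s\ell=o(n)$ (the *sparse regime*) or $s\asymp p\asymp n$ (the *linear regime*).

(C7). $\hat\Theta$ is symmetric and $\|\hat\Theta-\Theta\|_\infty=o_p(1)$, where $\Theta=\Psi^{-1}$.

(C8). $\mathcal L(T_0)=O_p(s\ell/L)$, where $\mathcal L(T)=|T\setminus S|+\sum_{j\in S\setminus T}\max(1,\beta_{0j}^2/a^2)$.

For independent covariates, take $\hat\Theta=I$. If $\|\Theta\|_\infty\le C$ and each row of $\Theta$ has $o(1/a)$ nonzero entries, (C7) follows by thresholding the estimator of Cai *et al.* [20], whose entrywise error is $O_p(a)$. Condition (C8) does not restrict the model, because Proposition 1 constructs such a set.

In this setting we put

$$\sigma_j^2=\frac{\Theta_{jj}}{n\operatorname{tr}(\Lambda^{-1}\Gamma_j)},\qquad\text{where}\qquad \Lambda=\Sigma+\frac1n\sum_{k\in S}\frac{\Gamma_k}{\operatorname{tr}(\Lambda^{-1}\Gamma_k)}. \tag{2.8}$$

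For large $n$ this equation has a unique positive definite solution (Lemma 3). The matrix $\Lambda$ is the error covariance inflated by the cost of estimating the active coefficients.

In both settings $\sigma_j\asymp n^{-1/2}$. The signal condition is

$$|\beta_{0j}|\ge(1+2\eta)\rho_n\sigma_j\qquad\text{for all }j\in S. \tag{2.9}$$

**Theorem 1.** In either setting, under (C1) and (2.9), the pilot satisfies $\max_j|\hat\sigma_j/\sigma_j-1|=o_p(1)$, and $\xi=b-\beta_0$ satisfies

$$\max_{j\le p}\frac{|\xi_j|}{\sigma_j}\le\sqrt{2L}+o_p(\sqrt L),\qquad \max_{j\in S}\frac{|\xi_j|}{\sigma_j}\le\sqrt{2\log s}+o_p(\sqrt L). \tag{2.10}$$

This accuracy yields the oracle property.

**Theorem 2.** Under the conditions of Theorem 1, $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$, and the following hold.

1) Selection consistency: $P(\hat S=S)\to1$.

2) Asymptotic normality: let $A_n$ be a nonrandom $q\times s$ matrix with orthonormal rows, with $q$ fixed. In the fixed-design setting, assume also the leverage condition $\sqrt n\max_i\|X_{i,S}H_S^{-1}A_n^{\mathrm T}\|\to0$. Then

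$$(A_nH_S^{-1}A_n^{\mathrm T})^{-1/2}A_n(\hat\beta_S-\beta_{0,S})\xrightarrow{d}N(0,I_q).$$

The matrix $H_S$ may be replaced by $H_S(\hat\Sigma_{\hat S})$.

The leverage condition is that of Huber [21]. It is automatic for rows of norm $O(\sqrt p)$ when $p=o(n)$. The next theorem shows when the constant in (2.9) cannot be lowered.

**Theorem 3.** Suppose (C1) holds with normal errors, and let $0<\eta<1$. Consider one of the following cases.

1) Condition (C2) holds and all supports are admissible. Put $\rho_n=2\sqrt{2L}$.

2) Conditions (C5) and (C6) hold and $\Psi=I$.

3) Conditions (C5) and (C6) hold, $\|\Theta\|_\infty\le C$, and $\log s/\log p\to1$.

In cases 2) and 3), call a support admissible if it is nonempty and differs from $S$ in at most $3\lceil s/L\rceil$ indices. Let $\mathcal B$ contain the vectors $\beta$ with admissible support whose nonzero entries satisfy $|\beta_j|\ge(1-\eta)\rho_n\sigma_j$. Then

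$$\inf_{\tilde S}\sup_{\beta\in\mathcal B}P_\beta(\tilde S\ne\operatorname{supp}\beta)\to1.$$

The infimum includes selectors that know $\Sigma$ and the law of $X$.

**Remark:** The upper and lower bounds match in these three cases. In cases 2) and 3), passing to another admissible support changes $\rho_n$ and $\sigma_j$ only by factors $1+o(1)$, by Lemma 3 and (A.2). The two size bounds in (C6) are optimal up to the factor $1-c$, since $X_S$ is rank deficient with more than $N$ columns or more than $n$ baseline columns. Finally, $X_S^{\mathrm T}\Xi(\Xi^{\mathrm T}\bar\Sigma\Xi)^-\Xi^{\mathrm T}X_S\preceq H_S$ for every $\Xi$. Thus the variance in Theorem 2 is no larger than the oracle QIF variance for any basis.

## 3. Computation

### 3.1. Algorithm

Step 1. Compute the direct pilot, or compute $T_0$ and then the iterated pilot.

Step 2. Compute $\hat\Delta$, $\hat S$ and $\hat\Sigma_{\hat S}$. Problem (2.3) is a linear system in $m(m+1)/2$ unknowns.

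Step 3. With $V=\hat\Sigma_{\hat S}$ and $G=\operatorname{diag}\{\hat\delta_j/(1-\hat\delta_j):j\in\hat S\}$, return

$$\hat\beta_{\hat S}=\{H_{\hat S}(V)+G\}^{-1}X_{\hat S}^{\mathrm T}\bar V^{-1}Y,\qquad \hat\beta_{\hat S^c}=0. \tag{3.1}$$

Apart from $T_0$ and $\hat\Theta$, this takes $O(\log n)$ least squares fits.

### 3.2. Choosing the Tuning Parameters

Any fixed $\eta,\gamma>0$ can be used, and $\lambda$ involves no unknown quantity. The starting set uses a large constant $C_1$ and a small constant $c_1$. These depend only on $\Sigma$ and the constants in the conditions.

### 3.3. Choosing the Starting Set

For a cone $\mathcal C$, let $w(\mathcal C)=E\sup\{g^{\mathrm T}v:v\in\mathcal C,\|v\|=1\}$, where $g$ is standard normal. Let $\mathcal D$ be the cone generated by $\{u:\|\beta_0+u\|_1\le\|\beta_0\|_1\}$.

**Proposition 1.** Under (C1), (C5), (C6) and (2.9), each of the following gives (C8).

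(a) In the sparse regime, let $\tilde\beta$ minimize $\frac12\|Y-X\beta\|^2+2C_1\sqrt{n\ell}\,\|\beta\|_1$, and take $T_0=\{j:|\tilde\beta_j|>c_1a\}$.

(b) In the linear regime, threshold in the same way a minimizer $\tilde\beta$ of $\|\beta\|_1$ subject to $\|Y-X\beta\|^2\le C_1n$. Here we require either that $[p]$ obeys the two size bounds in (C6), or that all $\Gamma_j$ equal one nonsingular matrix and $w(\Psi^{1/2}\mathcal D)^2\le(1-c)N$.

(c) In the linear regime, with no further condition, let $T_0$ minimize $\|Q_TY\|^2+c_1L|T|$ over the sets obeying the two size bounds in (C6).

Constructions (a) and (b) are convex programs, and their analysis adapts [22,23]. For $\Psi=I$, the width condition describes the region strictly below the Donoho–Tanner curve [24]. Construction (c) is an exhaustive search.

## 4. A Worked Example

Take $m=5$, unit error variances and exchangeable correlation $0.7$, as in the simulations of [4]. Let the covariates be independent. Suppose $S$ contains $\kappa_0n$ baseline covariates and $\kappa_1n$ time-varying ones with $\Gamma_j=I$. With $\tau=\operatorname{tr}\Lambda^{-1}$, equation (2.8) becomes

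$$\frac{1-\kappa_0}{3.8\tau+\kappa_1}+\frac4{0.3\tau+\kappa_1}=1.$$

Then $n\sigma_j^2$ equals $1/\tau$ for a time-varying covariate and $(3.8+\kappa_1/\tau)/\{5(1-\kappa_0)\}$ for a baseline covariate. **Table 1** is computed from these formulas; it is not a simulation.

**Table 1. Critical signal $\rho_n\sigma_j$ in units of $\sqrt{\log p/n}$ when $\log s\sim\log p$.**

| $\kappa_0$ | $\kappa_1$ | $\tau$ | Baseline | Time-varying |
|---|---|---|---|---|
| 0 | 0 | 13.60 | 2.47 | 0.77 |
| 0.5 | 1 | 10.17 | 3.53 | 0.89 |
| 0.5 | 3 | 3.73 | 3.84 | 1.46 |
| 0.9 | 3 | 3.42 | 8.65 | 1.53 |

The first row is the limit $s=o(n)$. In the other rows there are more active covariates than subjects. The two thresholds grow by different factors, so no single effective sample size describes both. By contrast, for $m=1$ and independent covariates of unit variance, (2.8) gives $\sigma_j^2=\Sigma/(n-s)$.

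## 5. Discussion

With a pooled weight and a suitable pilot, smooth-threshold equations have the oracle property with proportionally many active covariates. We make no claim about the empirically weighted estimator of [4] in this range.

Pooling relies on (2.1), so variances that depend on the unknown mean are not covered. For $p>N$ we use Gaussian covariates and one of the two regimes in (C6). The constant in (2.9) is shown to be optimal only in the cases of Theorem 3. We do not know whether a polynomial-time starting set exists throughout the linear regime.

## REFERENCES

[1] K.-Y. Liang and S. L. Zeger, "Longitudinal Data Analysis Using Generalized Linear Models," *Biometrika*, Vol. 73, 1986.

[2] A. Qu, B. G. Lindsay and B. Li, "Improving Generalised Estimating Equations Using Quadratic Inference Functions," *Biometrika*, Vol. 87, 2000.

[3] M. Ueki, "A Note on Automatic Variable Selection Using Smooth-Threshold Estimating Equations," *Biometrika*, Vol. 96, 2009.

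[4] R. Tian and L. Xue, "Automatic Variable Selection for High-Dimensional Linear Models with Longitudinal Data," *Open Journal of Statistics*, Vol. 4, 2014, pp. 38-48.

[5] H. Cho and A. Qu, "Model Selection for Correlated Data with Diverging Number of Parameters," *Statistica Sinica*, Vol. 23, 2013.

[6] L. Wang, J. Zhou and A. Qu, "Penalized Generalized Estimating Equations for High-Dimensional Longitudinal Data Analysis," *Biometrics*, Vol. 68, 2012.

[7] J. Zhou and Z. Zhang, "Oracle Power with a Learned Covariance in High Dimensions," arXiv:2604.05055, 2026.

[8] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov, "Variable Selection with Hamming Loss," *Annals of Statistics*, Vol. 46, 2018.

[9] M. Ndaoud, "Scaled Minimax Optimality in High-Dimensional Linear Regression: A Non-Convex Algorithmic Regularization Approach," arXiv:2008.12236, 2020.

[10] C. Gao and A. Y. Zhang, "Iterative Algorithm for Discrete Structure Recovery," *Annals of Statistics*, Vol. 50, 2022.

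[11] V. Saligrama and M. Zhao, "Thresholded Basis Pursuit: An LP Algorithm for Achieving Optimal Support Recovery for Sparse and Approximately Sparse Signals from Noisy Random Measurements," arXiv:0809.4883, 2008.

[12] M. Ndaoud and A. B. Tsybakov, "Optimal Variable Selection and Adaptive Noisy Compressed Sensing," *IEEE Transactions on Information Theory*, Vol. 66, 2020.

[13] A. K. Fletcher, S. Rangan and V. K. Goyal, "Necessary and Sufficient Conditions for Sparsity Pattern Recovery," *IEEE Transactions on Information Theory*, Vol. 55, 2009.

[14] D. Papailiopoulos, "Polynomial-Time MIMO Detection at the Maximum-Likelihood Threshold," arXiv:2609.19405, 2026.

[15] C. R. Rao, "Estimation of Variance and Covariance Components: MINQUE Theory," *Journal of Multivariate Analysis*, Vol. 1, 1971.

[16] A. Javanmard and A. Montanari, "Hypothesis Testing in High-Dimensional Regression under the Gaussian Random Design Model: Asymptotic Theory," *IEEE Transactions on Information Theory*, Vol. 60, 2014.

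[17] P. C. Bellec and C.-H. Zhang, "De-Biasing the Lasso with Degrees-of-Freedom Adjustment," *Bernoulli*, Vol. 28, 2022.

[18] S. Wagner, R. Couillet, M. Debbah and D. T. M. Slock, "Large System Analysis of Linear Precoding in Correlated MISO Broadcast Channels under Limited Feedback," *IEEE Transactions on Information Theory*, Vol. 58, 2012.

[19] P. M. Westgate and T. M. Braun, "An Improved Quadratic Inference Function for Parameter Estimation in the Analysis of Correlated Data," *Statistics in Medicine*, Vol. 32, 2013.

[20] T. Cai, W. Liu and X. Luo, "A Constrained $\ell_1$ Minimization Approach to Sparse Precision Matrix Estimation," *Journal of the American Statistical Association*, Vol. 106, 2011.

[21] P. J. Huber, "Robust Regression: Asymptotics, Conjectures and Monte Carlo," *Annals of Statistics*, Vol. 1, 1973.

[22] P. C. Bellec, G. Lecué and A. B. Tsybakov, "Slope Meets Lasso: Improved Oracle Bounds and Optimality," *Annals of Statistics*, Vol. 46, 2018.

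[23] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, "The Convex Geometry of Linear Inverse Problems," *Foundations of Computational Mathematics*, Vol. 12, 2012.

[24] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the Edge: Phase Transitions in Convex Programs with Random Data," *Information and Inference*, Vol. 3, 2014.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[26] R. D. Yates, "A Framework for Uplink Power Control in Cellular Radio Systems," *IEEE Journal on Selected Areas in Communications*, Vol. 13, 1995.

## Appendix. Proof of Theorems

We write "w.h.p." for "with probability tending to one". The symbol $\nu_n$ denotes a nonrandom sequence tending to zero, which may change between occurrences. By (C1), $\|\varepsilon\|\le C\sqrt n$ w.h.p.

Fix a compact convex set $\mathcal V$ of positive definite matrices with $I$ and $\Sigma$ in its interior. If the columns of $O$ are an orthonormal basis of the range of $Q_T$, then $R_T(V)=O(O^{\mathrm T}\bar VO)^{-1}O^{\mathrm T}$. Hence, on $\mathcal V$, we have $cQ_T\preceq R_T(V)\preceq CQ_T$ and $R_T(V)\bar VR_T(V)=R_T(V)$. With $\Pi_T(V)=H_T(V)^{-1}X_T^{\mathrm T}\bar V^{-1}$,

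$$\begin{aligned}R_T(V)-R_T(V')&=R_T(V)(\bar V'-\bar V)R_T(V'),\\ \Pi_T(V)-\Pi_T(V')&=\Pi_T(V)(\bar V'-\bar V)R_T(V').\end{aligned} \tag{A.1}$$

Adding an index to $T$ subtracts from $R_T(V)$ a positive semidefinite matrix of rank at most one. So, in nuclear norm,

$$\|R_T(V)-R_{T'}(V)\|_*\le C|T\triangle T'|. \tag{A.2}$$

We use three standard Gaussian inequalities; see [25] for the first two and [23] for the third.

(T1) *Hanson–Wright.* If $g$ is centered Gaussian with covariance $\preceq CI$, then $|g^{\mathrm T}Ag-Eg^{\mathrm T}Ag|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.

(T2) *Dudley.* Let a centered Gaussian process be indexed by a set of radius $r$ in a space of fixed dimension, with increments of standard deviation at most $\kappa\|V-V'\|$. Its oscillation is at most $C\kappa r(1+\sqrt x)$ with probability at least $1-2e^{-x}$.

(T3) *Gordon.* If $\mathbf G$ is a standard Gaussian matrix with $k$ rows, then $\|\mathbf Gv\|\ge(\sqrt{k-1}-w(\mathcal C)-x)\|v\|$ on the cone $\mathcal C$ with probability at least $1-e^{-x^2/2}$.

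### Auxiliary Lemmas

**Lemma 1.** Let $X$ and $T$ be nonrandom.

(i) If at least $|T|+cn$ subjects have $m_i=m$, then (2.7) holds.

(ii) Assume (C1), $T\supset S$ and (2.7), and let the eigenvalues of $X_T^{\mathrm T}X_T/n$ lie in $[c,C]$. Then $\hat\Sigma_T-\Sigma=O_p(n^{-1/2})$. Moreover $d=\hat\beta(T,\hat\Sigma_T)-\hat\beta(T,\Sigma)$ satisfies $\|d\|=O_p(n^{-1/2})$, and $v^{\mathrm T}d=O_p(n^{-1})$ for each nonrandom unit vector $v$. These bounds are uniform over such designs.

*Proof.* (i) Changing sign if necessary, let $\|V\|$ be an eigenvalue of $V$. The block of each complete subject contains a unit vector $u$ with $u^{\mathrm T}\bar Vu\ge c\|V\|$. The same bound holds for unit vectors in the span of these vectors. That span meets the range of $Q_T$ in dimension at least $cn$. Hence $Q_T\bar VQ_T$ has at least $cn$ eigenvalues of size at least $c\|V\|$.

(ii) The normal equations for the minimizer $V$ in (2.3) are

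$$n^{-1}\operatorname{tr}(\bar V'Q_T\bar VQ_T)=n^{-1}(Q_TY)^{\mathrm T}\bar V'(Q_TY)\quad\text{for all symmetric }V'. \tag{A.3}$$

Here $Q_TY=Q_T\varepsilon$. Separating diagonal and off-diagonal blocks, (C1) gives

$$\operatorname{Var}(\varepsilon^{\mathrm T}A\varepsilon)\le C\|A\|_F^2. \tag{A.4}$$

So the right side of (A.3) equals the left side at $V=\Sigma$, up to $O_p(n^{-1/2})$. The bilinear form on the left is coercive by (2.7), which proves the first claim.

By (A.1), $d_T=\Pi_T(V)(\bar\Sigma-\bar V)R_T(\Sigma)\varepsilon$ at $V=\hat\Sigma_T$. Since $\|\Pi_T(V)\|\le Cn^{-1/2}$, we get $\|d\|=O_p(n^{-1/2})$. By (A.1) again, replacing $\Pi_T(V)$ by $\Pi_T(\Sigma)$ changes $d$ by $O_p(n^{-1})$. Expand $\Sigma-\hat\Sigma_T$ in a fixed basis $V_1,V_2,\dots$ of the symmetric matrices. Its coefficients are $O_p(n^{-1/2})$, and each $v_T^{\mathrm T}\Pi_T(\Sigma)\bar V_kR_T(\Sigma)\varepsilon$ has mean zero and variance $O(1/n)$. ∎

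Lemmas 2–6 assume (C5). The connected components of the graph of $\Psi$ are independent groups of covariates, and $\Gamma_j$ is constant on each group. In particular, the baseline covariates are independent of the others.

**Lemma 2.** Let $\mathcal U=\mathcal U_0\oplus\mathcal U_1\subset\mathbb R^p$ be nonrandom, with $\mathcal U_0$ supported on baseline coordinates and $\mathcal U_1$ on the others. Suppose $\dim\mathcal U_0\le(1-c)n$ and $\dim\mathcal U\le(1-c)N$. For each $C_2$ there is $\theta>0$ such that, for large $n$, with probability at least $1-e^{-C_2n}$,

$$\theta\sqrt n\|u\|\le\|Xu\|\le\theta^{-1}\sqrt n\|u\|\qquad\text{on }\mathcal U.$$

*Proof.* An upper bound $C_3\sqrt n\|u\|$ follows from (T1) and a $1/2$-net.

Let $P$ be an orthogonal projector and let $\mathcal W\subset\mathcal U$ have dimension $d$. Suppose that, for each unit $u\in\mathcal W$, the covariance of $PXu$ has at least $d+cn$ eigenvalues above $c$. Bounding the Gaussian density shows that $\|PXu\|\le2\theta\sqrt n$ has probability at most $(C\theta)^{d+cn}$. The unit sphere of $\mathcal W$ has a $\theta/C_3$-net of size at most $(3C_3/\theta)^d$. So, where the upper bound holds, $\|PXu\|\ge\theta\sqrt n\|u\|$ on $\mathcal W$, except with probability $C^n\theta^{cn}$.

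Apply this to $\mathcal U_0$ with $P=I$. Then condition on the baseline covariates and apply it to $\mathcal U_1$, with $P$ projecting onto $(X\mathcal U_0)^\perp$. For $u=u_0+u_1$ we obtain both $\|Xu\|\ge\theta\sqrt n\|u_1\|$ and $\|Xu\|\ge\sqrt n(\theta\|u_0\|-C_3\|u_1\|)$. Combine these and decrease $\theta$. ∎

Put $t_j(V)=\operatorname{tr}\{R_S(V)\bar\Gamma_j\}$.

**Lemma 3.** Let $S$ be any nonrandom set obeying the two size bounds in (C6).

(i) For large $n$, (2.8) has a unique positive definite solution. It satisfies $\Sigma\preceq\Lambda\preceq CI$, and $\max_j|t_j(\Sigma)/n-\operatorname{tr}(\Lambda^{-1}\Gamma_j)|=o_p(1)$.

(ii) Over any $N$ nonrandom unit vectors $v$, $\max_{i,v}\|X_{i,S}H_S^{-1}v\|=O_p(\sqrt{\log n}/n)$.

(iii) W.h.p., (2.7) holds for $T=S$.

*Proof.* Let $H_{(i)}$ be $H_S$ without subject $i$, and put $P_i=X_{i,S}H_{(i)}^{-1}X_{i,S}^{\mathrm T}$. By Lemma 2, $\max_i\|H_{(i)}^{-1}\|\le C/n$ w.h.p. Woodbury's identity gives

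$$X_{i,S}H_S^{-1}=\Sigma(\Sigma+P_i)^{-1}X_{i,S}H_{(i)}^{-1},\qquad [R_S(\Sigma)]_{ii}=(\Sigma+P_i)^{-1},$$

where $[\cdot]_{ii}$ is the $i$th diagonal block. Given $H_{(i)}$, the vector $X_{i,S}H_{(i)}^{-1}v$ is centered Gaussian with standard deviations $O(1/n)$. This proves (ii).

For (i), replace $X_S$ by $X_S\Psi_{SS}^{-1/2}$. This leaves $R_S$ unchanged and makes the columns independent, with covariances $\bar\Gamma_j$. By (T1), $P_i=\sum_{j\in S}(H_{(i)}^{-1})_{jj}\Gamma_j+o_p(1)$ uniformly in $i$. The matrix $H_{(i)}^{-1}-H_S^{-1}$ is positive semidefinite of rank at most $m$, so its trace is $O(1/n)$ w.h.p.

Put $\hat\Lambda=\Sigma+\sum_{j\in S}(H_S^{-1})_{jj}\Gamma_j$. Then $\Sigma\preceq\hat\Lambda\preceq CI$ w.h.p., and $[R_S(\Sigma)]_{ii}=\hat\Lambda^{-1}+o_p(1)$ uniformly in $i$. Thus $t_j(\Sigma)/n=\operatorname{tr}(\hat\Lambda^{-1}\Gamma_j)+o_p(1)$ uniformly in $j$. By (T1) and (A.2), uniformly in $j\in S$,

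$$1/(H_S^{-1})_{jj}=x_j^{\mathrm T}R_{S\setminus j}(\Sigma)x_j=t_j(\Sigma)+o_p(n).$$

Therefore $\hat\Lambda=\Phi(\hat\Lambda)+o_p(1)$, where $\Phi(\Lambda)$ is the right side of the matrix equation in (2.8).

We finish with the monotonicity argument of Yates [26]. The map $\Phi$ preserves the semidefinite order, and $\Phi(\theta V)=\theta\Phi(V)-(\theta-1)\Sigma$. For fixed $\delta\in(0,1)$ it follows that, w.h.p.,

$$\Phi((1-\delta)\hat\Lambda)\succeq(1-\delta)\hat\Lambda,\qquad \Phi((1+\delta)\hat\Lambda)\preceq(1+\delta)\hat\Lambda.$$

The iterates of $\Phi$ from $(1-\delta)\hat\Lambda$ then increase to a fixed point below $(1+\delta)\hat\Lambda$. Since $\Phi$ is nonrandom, a fixed point exists for large $n$.

Let $\Lambda,\Lambda'$ be fixed points, and let $\theta$ be minimal with $\Lambda'\preceq\theta\Lambda$. If $\theta>1$, applying $\Phi$ gives $\Lambda'\preceq\theta\Lambda-(\theta-1)\Sigma$, which contradicts minimality. By symmetry $\Lambda=\Lambda'$. Hence $\hat\Lambda-\Lambda=o_p(1)$, which proves (i).

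For (iii), fix $V$ with $\|V\|=1$ and order $S$ with its $s_0$ baseline covariates first. Let $Q_k$ be the residual projector of the first $k$ columns, and put $M_k=Q_k\bar VQ_k$. By Lemma 1(i), $\|M_{s_0}\|_F^2\ge cn$. If $x$ is the next column, then

$$\|M_{k+1}\|_F^2\ge\|M_k\|_F^2-2\|M_kx\|^2/\|Q_kx\|^2.$$

For $k\ge s_0$, the column $x$ is a linear combination of the earlier ones plus an independent Gaussian vector with covariance between $cI$ and $CI$. By (T1), w.h.p. for all these $k$, we have $\|Q_kx\|^2\ge cn$ and $\|M_kx\|^2\le Cf_k$, where $f_k=\|M_k\|_F^2+\sqrt n$. So $f_{k+1}\ge(1-C/n)f_k$, and $\|M_s\|_F^2\ge cn$.

The constant does not depend on $V$, and $V\mapsto n^{-1/2}\|Q_S\bar VQ_S\|_F$ is Lipschitz. A finite net completes the proof. ∎

Lemmas 4–6 also assume (C1), (C6) and (C7). By Lemma 3, w.h.p. $t_j(V)\asymp n$ uniformly in $j$ and $V\in\mathcal V$. Let $D=\operatorname{diag}\{t_j(V)\}$, and let $Z=X\Theta$ have columns $z_j$. Then

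$$\operatorname{Cov}(z_j,x_k)=1\{j=k\}\bar\Gamma_j,\qquad \operatorname{Cov}(z_j)=\Theta_{jj}\bar\Gamma_j.$$

Let $\varphi(k)=k\log(ep/k)$ for $k\le p$, and $\varphi(k)=p$ for $k>p$. Fix positive integers $K=K_n$ with $\varphi(K)=o(n)$.

**Lemma 4.** W.h.p. the following hold simultaneously for all $V\in\mathcal V$ and all $F$ with $1\le|F|\le2K$, where $B=S\setminus F$ and $R_B=R_B(V)$:

$$\|X_F\|\le C\sqrt n,\qquad X_F^{\mathrm T}R_BX_F\succeq cnI,\qquad \|Z_F^{\mathrm T}R_BX_F-D_{FF}\|\le\nu_nn,$$

$$\|X_F^{\mathrm T}R_B\varepsilon\|+\|Z_F^{\mathrm T}R_B\varepsilon\|\le C\sqrt{n\varphi(|F|)}.$$

*Proof.* Put $\tilde X_F=X_F-X_B\Psi_{BB}^{-1}\Psi_{BF}$. Then $R_BX_F=R_B\tilde X_F$, and $(\tilde X_F,Z_F)$ is independent of $(X_B,\varepsilon)$.

Given $X_B$, the mean of $Z_F^{\mathrm T}R_BX_F$ is $\operatorname{diag}\{\operatorname{tr}(R_B\bar\Gamma_j)\}$. By (A.2), this is within $C|F|=o(n)$ of $D_{FF}$. The conditional mean of $X_F^{\mathrm T}R_BX_F$ is at least $c\min_jt_j(V)I$, because $R_B\succeq R_S$ and Schur complements of $\Psi$ have eigenvalues at least $c$.

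Let $k=|F|$. Apply (T1) with $x=C\{\varphi(k)+\log n\}=o(n)$ to the associated bilinear forms, and to $\|X_Fu\|^2$ and $\|Z_Fu\|^2$. Use a $1/4$-net of the unit sphere, of size at most $9^k$, and a $1/n$-net of $\mathcal V$. All deviations are $o(n)$, and (A.1) extends the bounds to $\mathcal V$.

For the last bound, condition also on $\varepsilon$, with $\|\varepsilon\|\le C\sqrt n$. For $u$ in the net, take $g=\tilde X_Fu$ or $g=Z_Fu$. The process $g^{\mathrm T}R_B(V)\varepsilon$ has variance $O(n)$. By (A.1), it satisfies (T2) with $\kappa=C\sqrt n$. Use $x=C\varphi(k)$.

There are at most $e^{\varphi(k)}$ sets of size $k$. For large $C$ the total failure probability is $O(\sum_{k\le p}e^{-\varphi(k)})$. This tends to zero because $\varphi(k)\ge(k+L)/2$ for $k\le p$. ∎

Write $\|v\|_{(k)}=\max_{|J|\le k}\|v_J\|$ and $e(T)=\|\beta_{0,S\setminus T}\|$, and put

$$\xi_j(V)=z_j^{\mathrm T}R_{S\setminus j}(V)\varepsilon/t_j(V).$$

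**Lemma 5.** W.h.p., for all $V\in\mathcal V$, all $1\le k\le K$ and all $T$ with $|T\triangle S|\le k$, we have $\max_j|\hat t_j(T,V)-t_j(V)|\le\nu_nn$ and

$$\|b(T,V)-\beta_0-\xi(V)\|_{(k)}\le\nu_n\{e(T)+a\sqrt k\}, \tag{A.5}$$

$$\|b(T,V)-\beta_0\|_{(k)}\le\nu_ne(T)+C\sqrt{\varphi(k)/n}, \tag{A.6}$$

$$\|R_T(V)Y-R_S(V)\varepsilon\|\le C\{\sqrt n\,e(T)+\sqrt{\varphi(k)}\}. \tag{A.7}$$

*Proof.* Since $L=o(n)$, (T1) gives $\max_j\|\hat\Gamma_j-\Gamma_j\|=o_p(1)$. Together with (A.2), this proves the claim about $\hat t_j$.

Suppress $V$ and put $r=e(T)+\sqrt{\varphi(k)/n}$. Take $J$ with $1\le|J|\le k$, and let $F=J\cup(T\triangle S)$. Then $B=S\setminus F=T\setminus F$. With $h=(\hat\beta(T)-\beta_0)_F$, profiling out the coefficients in $B$ gives

$$R_TY=R_B(\varepsilon-X_Fh). \tag{A.8}$$

We have $\|h_{F\setminus T}\|=e(T)$, and the normal equations give $X_{F\cap T}^{\mathrm T}R_B(\varepsilon-X_Fh)=0$. Lemma 4 therefore yields $\|h\|\le Cr$. Since $J$ is arbitrary, it also yields

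$$\|X^{\mathrm T}R_TY\|_{(k)}+\|Z^{\mathrm T}R_TY\|_{(k)}\le Cnr. \tag{A.9}$$

Let $b^*(T)=\hat\beta(T)+D^{-1}Z^{\mathrm T}R_TY$. By (A.8),

$$(b^*(T)-\beta_0)_F=D_{FF}^{-1}Z_F^{\mathrm T}R_B\varepsilon+(I-D_{FF}^{-1}Z_F^{\mathrm T}R_BX_F)h. \tag{A.10}$$

The last term has norm at most $\nu_nr$. This proves (A.6) for $b^*$.

Equations (A.8) and (A.10) also hold for $S$ in place of $T$, with the same $F$ and $B$. Subtracting the two versions of (A.8) gives (A.7). Subtracting the two versions of (A.10) cancels the noise term, so $\|b^*(T)-b^*(S)\|_{(k)}\le\nu_nr$. Taking $T=S$ and $F=\{j\}$ in (A.10) gives $|b_j^*(S)-\beta_{0j}-\xi_j|\le\nu_na$. Since $\varphi(k)\le k(1+L)$, (A.5) follows for $b^*$.

To pass from $b^*$ to $b$, note that a symmetric matrix $A$ satisfies $\|Av\|_{(k)}\le\|A\|_\infty\|v\|_{(k)}$. Indeed, by the Cauchy–Schwarz inequality,

$$\|(Av)_J\|^2\le\|A\|_\infty\sum_l\Big(\sum_{j\in J}|A_{jl}|\Big)v_l^2.$$

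The weights in parentheses are at most $\|A\|_\infty$ and sum to at most $k\|A\|_\infty$, which gives the inequality. Apply it with $A=\hat\Theta-\Theta$. Then (C7), (A.9) and the bound on $\hat t_j$ give $\|b(T)-b^*(T)\|_{(k)}\le\nu_nr$. ∎

**Lemma 6.** If a random matrix $\tilde\Sigma$ satisfies $\tilde\Sigma-\Sigma=o_p(1)$, then $\xi(\tilde\Sigma)$ satisfies (2.10).

*Proof.* First take $V=\Sigma$. Put $v_j=\varepsilon^{\mathrm T}R_{S\setminus j}\bar\Gamma_jR_{S\setminus j}\varepsilon$. Since $z_j$ is independent of $(X_{S\setminus j},\varepsilon)$, we can write $\xi_j(\Sigma)=g_j\sqrt{\Theta_{jj}v_j}/t_j$ with each $g_j$ standard normal.

Because $R_S\bar\Sigma R_S=R_S$, (A.4) gives $\varepsilon^{\mathrm T}R_S\bar\Gamma_jR_S\varepsilon=t_j+O_p(\sqrt n)$. This is uniform in $j$, since the difference is linear in the $m\times m$ matrix $\Gamma_j$. By (A.8) with $T=S$ and $F=\{j\}$, w.h.p. $\max_j\|(R_{S\setminus j}-R_S)\varepsilon\|\le C\sqrt L=o(\sqrt n)$.

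Thus $v_j=t_j+o_p(n)$ uniformly, and Lemma 3 gives $\xi_j(\Sigma)=g_j\sigma_j\{1+o_p(1)\}$ uniformly. A union bound proves (2.10) for $\xi(\Sigma)$.

Choose $\nu_n$ with $\|\tilde\Sigma-\Sigma\|\le\nu_n$ w.h.p. Apply (T2) conditionally on $(X_{S\setminus j},\varepsilon)$ with $x=2L$. Then w.h.p.

$$\max_j\sup_{\|V-\Sigma\|\le\nu_n}\big|z_j^{\mathrm T}\{R_{S\setminus j}(V)-R_{S\setminus j}(\Sigma)\}\varepsilon\big|\le C\nu_n\sqrt{nL}.$$

Also $t_j(\tilde\Sigma)/t_j(\Sigma)=1+o_p(1)$ uniformly, by (A.1). ∎

Finally, suppose a vector $\xi$ satisfies (2.10) and $\max_j|\hat\sigma_j/\sigma_j-1|=o_p(1)$. Then (2.9) and the definition of $\lambda$ give, w.h.p.,

$$|\xi_j|\le\lambda\hat\sigma_j-ca\quad(j\notin S),\qquad |\xi_j|+\lambda\hat\sigma_j\le(1-c)|\beta_{0j}|\quad(j\in S). \tag{A.11}$$

For the second inequality, its left side is at most $(1+3\eta/2)\rho_n\sigma_j$ w.h.p.

### Proof of Theorem 1

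*Fixed design.* By Lemma 1, $\hat\sigma_j/\sigma_j=1+o_p(1)$ uniformly. Replacing $\hat\Sigma_{[p]}$ by $\Sigma$ changes the ratios $b_j/\sigma_j$ uniformly by $O_p(1)=o_p(\sqrt L)$. It remains to consider

$$\{\hat\beta_j([p],\Sigma)-\beta_{0j}\}/\sigma_j=\sum_iu_{ij}^{\mathrm T}\varepsilon_i.$$

This sum has variance one, and $\sum_i\|u_{ij}\|^2\le C$. By (C4), $\mu_n=\max_{i,j}\|u_{ij}\|=o(n^{-1/4}L^{-1/2})$.

Choose $M$ with $M/n^{1/4}\to\infty$ and $\mu_nM\sqrt L\to0$. Then $\max_i\|\varepsilon_i\|\le M$ w.h.p. Truncating at $M$ shifts each mean by at most $C\sqrt n/M^3=o(1)$ and leaves each variance at most one. Bernstein's inequality bounds the tails of the centered truncated sums by $2\exp\{-x^2/(2+o(1))\}$, uniformly for $x\le3\sqrt L$. Union bounds over $[p]$ and over $S$ give (2.10).

*Gaussian design, first step.* We show that $e(T_1)=o_p(1)$ and that $\mathcal L(T_1)\le K$ w.h.p., for some $K=o(n)$ with $\varphi(K)=o(n)$. Note that $|T\triangle S|\le\mathcal L(T)$ and $e(T)^2\le a^2\mathcal L(T)$.

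In the sparse regime, (C8) gives $e(T_1)^2\le e(T_0)^2=O_p(s\ell/n)$ and $\mathcal L(T_1)=O_p(s)$. Take $K=\lceil\omega_ns\rceil$, where $\omega_n\to\infty$ and $\omega_ns\ell=o(n)$.

In the linear regime, take $K=\lceil n/L^{1/3}\rceil$. Here $\mathcal L(T_0)=O_p(n/L)$ and $e(T_0)=O_p(1)$. Also $k_1=\lceil|T_0|/\sqrt L\rceil\asymp n/\sqrt L$ w.h.p. So w.h.p. $|S\setminus T_0|\le k_1$ and $\mathcal L(T_1)\le\mathcal L(T_0)+k_1\le K$. By (A.6), $\|b(T_0,I)-\beta_0\|_{(K)}=o_p(1)$.

If $S\setminus T_1$ is nonempty, then exactly $k_1$ indices were added, and at least $|S\setminus T_1|$ of them are inactive. Each has a value $|b_j(T_0,I)|$ at least as large as that of any index in $S\setminus T_1$. Therefore $e(T_1)\le2\|b(T_0,I)-\beta_0\|_{(K)}=o_p(1)$.

*Second step.* By Lemmas 2 and 3(iii), Lemma 1(ii) applies to $T=S$ conditionally on $X$, w.h.p. Compare the equations (A.3) for $T_1$ and for $S$. By (A.2), the bilinear forms on the left differ by $o_p(1)$. By (A.7) with $V=I$, the right sides differ by $o_p(1)$. Coercivity gives $\tilde\Sigma=\hat\Sigma_S+o_p(1)=\Sigma+o_p(1)$.

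By Lemmas 3, 5 and 6, (A.11) now holds w.h.p. for $\xi=\xi(\tilde\Sigma)$ and $\hat\sigma_j=\hat\sigma_j(T,\tilde\Sigma)$, simultaneously for all $T$ with $|T\triangle S|\le K$.

*Third step.* Work on the intersection of these events. Suppose $\mathcal L(T)\le K$, and let $T'$ be the next set in (2.6). Put $k=\max\{1,\lceil\mathcal L(T)\rceil\}$ and $\zeta=b(T,\tilde\Sigma)-\beta_0-\xi(\tilde\Sigma)$. By (A.5),

$$\|\zeta\|_{(k)}^2\le4\nu_n^2a^2k.$$

By (A.11), $|\zeta_j|\ge ca$ for $j\in T'\setminus S$. Likewise $|\zeta_j|\ge c\max(a,|\beta_{0j}|)$ for $j\in S\setminus T'$. For large $n$ this rules out $|T'\triangle S|\ge k$. Summing over $T'\triangle S$ then gives

$$\mathcal L(T')\le C\nu_n^2k\le k/4.$$

The loss is either zero or at least one. Hence each step at least halves it, and a zero loss stays zero. Since $K<n$, the last set is $S$. At $T=S$, (A.5) with $k=1$ and Lemma 6 give (2.10). The claim about $\hat\sigma_j$ follows from Lemmas 3 and 5, (A.1) and (C7). ∎

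### Proof of Theorem 2

Apply (A.11) to $\xi=b-\beta_0$. W.h.p., $|b_j|<\lambda\hat\sigma_j$ for $j\notin S$ and $|b_j|\ge\lambda\hat\sigma_j+c|\beta_{0j}|$ for $j\in S$. This proves 1).

On this event $\hat\delta_j\le\lambda\hat\sigma_j/|b_j|$ for $j\in S$, so $G_{jj}\le C\lambda\hat\sigma_j/|\beta_{0j}|$. Consequently $\|G\|\le C$ and $\|G\beta_{0,S}\|\le Ca\sqrt s\le C\sqrt L$.

Lemma 1(ii) applies to $T=S$. For a fixed design, this is because $\|Q_S\bar VQ_S\|_F\ge\|Q_{[p]}\bar VQ_{[p]}\|_F$. For a Gaussian design it applies conditionally on $X$, as above.

Write $\beta^\circ=\hat\beta(S,\Sigma)$ and $\beta^f=\hat\beta(S,\hat\Sigma_S)$. Since $\operatorname{tr}H_S^{-1}\le Cs/n$ w.h.p., both are within $O_p(\sqrt{s/n})$ of $\beta_0$. By (3.1),

$$\|\hat\beta_S-\beta_S^f\|=\|\{H_S(\hat\Sigma_S)+G\}^{-1}G\beta_S^f\|=O_p(\sqrt L/n)=o_p(n^{-1/2}).$$

This proves the rate. With Lemma 1 it also gives $A_n(\hat\beta_S-\beta^\circ_S)=o_p(n^{-1/2})$. The eigenvalues of $A_nH_S^{-1}A_n^{\mathrm T}$ are of order $1/n$, so it suffices to prove 2) for $\beta^\circ$.

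Given $X$, the standardized statistic for $\beta^\circ$ is a sum $\sum_iM_i\varepsilon_i$ with covariance $I_q$ and $\sum_i\|M_i\|^2\le C$. We have $\max_i\|M_i\|\to0$ by the leverage condition, or in probability by Lemma 3(ii). Lyapunov's theorem with fourth moments gives the limit. The last claim follows from $\hat\Sigma_S-\Sigma=o_p(1)$ and Slutsky's theorem. ∎

### Proof of Theorem 3

In each case we construct nonrandom disjoint sets $B,J$ and an integer $r\ge1$ such that $B\cup J_1$ is admissible for every $r$-subset $J_1$ of $J$, and

$$\sqrt{2\log r}+\sqrt{2\log(|J|-r)}\ge(1-o(1))\rho_n, \tag{A.12}$$

$$\max_{j,k\in J}\big|\sigma_j\sigma_kx_j^{\mathrm T}R_B(\Sigma)x_k-1\{j=k\}\big|=o_p(1). \tag{A.13}$$

We first show that this suffices. Put $\rho=(1-\eta)\rho_n$. Draw $J_1$ uniformly and set $\beta_j=\rho\sigma_j$ on $J_1$. Independently draw $\beta_B\sim N(0,MI)$, and set the other coordinates to zero.

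For fixed $n$, the matrix $R^M=(\bar\Sigma+MX_BX_B^{\mathrm T})^{-1}$ tends to $R_B(\Sigma)$ as $M\to\infty$. We can therefore choose a nonrandom $M=M_n$ so large that (A.13) holds for $R^M$ and $\beta\in\mathcal B$ w.h.p.

Given $X$ and $J_1$, the variables $w_j=\sigma_jx_j^{\mathrm T}R^M(X_B\beta_B+\varepsilon)$, $j\in J$, are centered Gaussian. Their covariance is entrywise within $o_p(1)$ of the identity. The expected maximum of $k$ independent standard normal variables is at least $\sqrt{2\log k}-C$. The Sudakov–Fernique inequality, Gaussian concentration [25] and (A.12) thus give $j\in J_1$ and $k\in J\setminus J_1$ with

$$w_k-w_j\ge(1-o_p(1))\rho_n.$$

The log likelihood ratio of $(J_1\setminus\{j\})\cup\{k\}$ against $J_1$ is $\rho(w_k-w_j)-\rho^2\{1+o_p(1)\}$, which tends to infinity in probability. So the posterior probability $\pi$ of the true $J_1$ tends to zero in probability. For every $\delta>0$, any selector is correct with probability at most $P(\pi>\delta)+\delta$. This proves the conclusion, and it remains to construct the sets.

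*Case 1.* Let $\mathbf C$ be the correlation matrix of $H^{-1}$. By (C2), its eigenvalues lie in $[c,C]$. Keep each index independently with probability $1/L$. By Markov's inequality, with probability at least $1/(2L)$, the index $j$ is kept and $\sum_{k\ne j,\ k\text{ kept}}\mathbf C_{jk}^2\le C/L$. Some realization therefore has at least $p/(2L)$ such indices. Let them form $J$, and take $B=J^c$ and $r=\lfloor|J|/2\rfloor$. Then (A.12) holds.

The matrix with entries $\sigma_j\sigma_kx_j^{\mathrm T}R_Bx_k$ is $\mathbf C_{JJ}^{-1}$. Since

$$\|\mathbf C_{JJ}^{-1}e_j-e_j\|\le C\|e_j-\mathbf C_{JJ}e_j\|\le CL^{-1/2},$$

(A.13) follows.

*Cases 2 and 3.* Let $\Psi_{jk\mid B}$ denote the partial covariances under $\Psi$. If $|B\triangle S|=o(n)$, then (T1), (A.2) and Lemma 3 give

$$x_j^{\mathrm T}R_B(\Sigma)x_k=n\Psi_{jk\mid B}\operatorname{tr}(\Lambda^{-1}\Gamma_j)+o_p(n)$$

uniformly in $j,k\notin B$. So (A.13) holds if $\Psi_{jk\mid B}=1\{j=k\}/\Theta_{jj}+o(1)$ uniformly on $J$.

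In case 2 this is automatic. Take $r=\lceil s/L\rceil$, obtain $B$ by deleting $\min(2r,s)$ indices from $S$, and put $J=B^c$. For large $p$ we have $|J|-r\ge p/L$, so (A.12) holds. Each $B\cup J_1$ differs from $S$ in at most $3r$ indices.

In case 3, join $j\ne k$ when $|\Theta_{jk}|>1/L$. This graph has degrees at most $CL$. With $r=\lfloor s/L^3\rfloor$, greedy selection gives a set $J\subset S$ of $2r$ pairwise nonadjacent indices. Let $B$ consist of $S\setminus J$ and all neighbors of $J$. Then $|B\triangle S|=O(s/L^2)$, so the supports are admissible. Also (A.12) holds because $\log r\sim L$.

Let $g\sim N(0,\Psi)$ and $y_j=(\Theta g)_j/\Theta_{jj}$ for $j\in J$. The $y_j$ are independent of $g_B$, have variances $1/\Theta_{jj}$, and have pairwise covariances $O(1/L)$. The difference $y_j-g_j$ is a combination of $g_B$ plus a remainder. The coefficients of the remainder are $O(1/L)$ and have bounded absolute sum, so its variance is $O(1/L)$. The residual of $g_j$ given $g_B$ is therefore within $O(L^{-1/2})$ of $y_j$ in root mean square. This gives the required partial covariances. ∎

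### Proof of Proposition 1

In (a) and (b), put $u=\tilde\beta-\beta_0$. Choose $c_1$ so that (2.9) implies $|\beta_{0j}|\ge2c_1a$ on $S$. A false inclusion then has $|u_j|>c_1a$, and an omission has $|u_j|\ge|\beta_{0j}|/2$. Thus $\mathcal L(T_0)\le C\|u\|^2/a^2$, and it suffices to prove $\|u\|^2=O_p(s\ell/n)$.

(a) Put $\mu=C_1\sqrt\ell$. Given $\varepsilon$ with $\|\varepsilon\|\le C\sqrt n$, the entries of $g=X^{\mathrm T}\varepsilon/\sqrt n$ are centered Gaussian with bounded variances. For large $C_1$, the vector $g'$ with entries $(|g_j|-\mu)_+$ satisfies $E\|g'\|^2\le Cpe^{-c\mu^2}\le Cs$. Comparing the objective at $\tilde\beta$ and $\beta_0$ gives

$$\frac{\|Xu\|^2}{2\sqrt n}+\mu\|u\|_1\le(\|g'\|+4\mu\sqrt s)\|u\|. \tag{A.14}$$

Choose $\omega_n\to\infty$ with $\omega_ns\ell=o(n)$. By (A.14), w.h.p. $u$ lies in the cone $\|u\|_1\le\sqrt{\omega_ns}\,\|u\|$. This cone has width at most $C\sqrt{\varphi(\omega_ns)}=o(\sqrt n)$ [25, Section 10.3]. By the Sudakov–Fernique inequality, its image under a well-conditioned matrix also has width $o(\sqrt n)$.

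The first-visit rows of $X$ are independent Gaussian vectors with a common well-conditioned covariance. So (T3) gives $\|Xu\|\ge c\sqrt n\|u\|$ w.h.p. Then (A.14) yields $\|u\|=O_p(\sqrt{s\ell/n})$.

(b) For $C_1>\operatorname{tr}\Sigma$, the vector $\beta_0$ is feasible w.h.p. Then $u\in\mathcal D$ and $\|Xu\|\le2\sqrt{C_1n}$. Moreover $\|Xu\|\ge c\sqrt n\|u\|$ w.h.p. Under the first alternative this is Lemma 2. Under the second it follows from (T3), since $X=\bar\Gamma_1^{1/2}\mathbf G\Psi^{1/2}$. Hence $\|u\|=O_p(1)$, which suffices because $s\ell\asymp n$.

(c) For a candidate $T$, let $\mathcal U$ be spanned by the coordinate vectors in $T$ and by the baseline and time-varying parts of $\beta_{0,S\setminus T}$. Then $Q_TX\beta_0=Xu$ for some $u\in\mathcal U$ with $\|u\|\ge e(T)$. There are at most $2^p=e^{O(n)}$ candidates. By Lemma 2, w.h.p. all of them satisfy

$$\|Q_TY\|^2\ge\theta^2n\,e(T)^2/2-\|\varepsilon\|^2.$$

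Comparing the criterion at $T_0$ and at $S$, and using (2.9), we obtain

$$\theta^2n\,e(T_0)^2/2+c_1L|T_0\setminus S|\le2\|\varepsilon\|^2+c_1L|S\setminus T_0|\le Cn+Cc_1n\,e(T_0)^2.$$

For small $c_1$ this gives $e(T_0)=O_p(1)$ and $|T_0\setminus S|=O_p(n/L)$. By (2.9) again, $\mathcal L(T_0)=O_p(n/L)$, which is (C8) in the linear regime. ∎
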